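\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title[Coherence limits the weak Null Space Property]{Small coherence limits the weak Null Space Property of tight frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chr\'etien and Ho used a small coherence $\mu$ to obtain the Null Space Property (NSP) on most supports. We show that, for unit norm tight frames $X\in\R^{n\times p}$ with $p\ge 3n$, a small coherence is also an obstruction. Put $\theta=\max\{\mu,1/\log(p/n)\}$. \emph{Every} such frame violates the NSP on all but an exponentially small proportion of the supports of size $s\ge K\theta n\log^2(e/\theta)$. If $p/n\to\infty$ and $\mu=o(\log^{-3/2}(p/n))$, the NSP with a fixed constant $C$ fails on most supports as soon as $s\ge(1+\varepsilon)C^2n/(2\log(p/n))$, and the constant $2$ is optimal. The dependence on $\mu$ is real. For $p$ a power of two, $n$ large and even, and $4\sqrt{\log(2p)/n}\le\mu\le1$, we construct tight frames of coherence at most $\mu$ for which Basis Pursuit recovers every vector on most supports of size $\lfloor c\mu n\rfloor$. Here $c$ and $K$ are absolute constants.
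\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}
Compressed Sensing \cite{CRT,D} rests on the fact that a sparse vector $\beta\in\R^p$ can often be computed from $y=X\beta$, where $X\in\R^{n\times p}$ and $n\ll p$, by the Basis Pursuit program
\[
\min_{b\in\R^p}\ \|b\|_1\quad\text{subject to}\quad Xb=y .
\]
The Null Space Property (NSP) decides whether this succeeds for all vectors carried by a given support. Since the NSP is difficult to verify, one often works instead with the coherence
\[
\mu=\max_{j\ne k}|\langle X_j,X_k\rangle|
\]
of a matrix with unit columns.

Chr\'etien and Ho \cite{CH} deduced from a small coherence that the NSP holds on most supports of size $s$, and called this the weak NSP. Earlier, Tropp \cite{Tropp} and Cand\`es and Plan \cite{CP} had treated random supports with random signs. All these theorems allow a larger $s$ when $\|X\|$ is smaller. For unit columns one has $\|X\|^2\ge p/n$, with equality exactly for tight frames. We work in this most favourable case.

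\begin{center}
\begin{minipage}{0.85\textwidth}
\emph{Below, a frame is a matrix $X\in\R^{n\times p}$ with unit columns such that $XX^t=R\,I$, where $R=p/n\ge3$.}
\end{minipage}
\end{center}

For frames, the theorems just mentioned stop at or before $s$ of order $n/\log p$. Could a well chosen incoherent frame go much further? The classical lower bounds on $n$ do not settle this question for exact recovery, because they need either all supports or a margin of stability.

\subsection{Goal of the paper}
We determine how far the weak NSP can extend in a frame of given coherence. Put $\theta=\max\{\mu,1/\log R\}$.
\begin{enumerate}
\item[(i)] For every frame, the weak NSP with a fixed constant fails beyond a sparsity of order $\theta n\log^2(e/\theta)$. The factor $\log^2(e/\theta)$ can be dropped if $\mu\le(\log R)^{-1-\gamma}$ for a fixed $\gamma>0$ (Theorem \ref{main}).
\item[(ii)] If $R\to\infty$ and $\mu=o(\log^{-3/2}R)$, the weak NSP with a fixed constant $C$ fails beyond $(1+o(1))C^2n/(2\log R)$. When $\log^4p=o(n)$, some frames in this class reach that value (Theorem \ref{sharp}).
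\item[(iii)] If $p$ is a power of two, $n$ is large and even, and $4\sqrt{\log(2p)/n}\le\mu_0\le1$, some frame of coherence at most $\mu_0$ gives exact recovery on most supports of size proportional to $\mu_0n$ (Theorem \ref{example}).
\end{enumerate}

Suppose for instance that $p\ge n^{1+\gamma}$. Then no frame with $\mu\le(\log p)^{-1-\gamma}$ exceeds the range $n/\log p$ by more than a constant factor. No frame with $\mu\le1/\log p$ exceeds it by more than a factor of order $(\log\log p)^2$. On the other hand, the frames in (iii) exceed it by a factor of order $\mu_0\log p$. Thus the scale $1/\log p$, familiar as a sufficient condition, is also roughly the scale above which the \emph{best} frame improves as more coherence is allowed.

\subsection{Additional notation}
The columns of $X$ are $X_1,\dots,X_p$, the canonical basis of $\R^p$ is $(\mathbf e_j)$, and $\|\cdot\|$ is the operator norm. We write $h_T$ for the restriction of $h$ to $T$, and $\|b\|_{(s)}$ for the sum of the $s$ largest numbers $|b_j|$. Thus $\|b\|_{(s)}\le\min\{\|b\|_1,\sqrt s\|b\|_2\}$. A \emph{random $s$-sparse sign vector} is uniformly distributed among the vectors of $\{0,\pm1\}^p$ with $s$ nonzero entries. The letters $c,K$ denote positive absolute constants, which may change from line to line.

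\section{Background}

\subsection{Two forms of the weak NSP}
\begin{defi}
A set $T\subset\{1,\dots,p\}$ is \emph{$C$-good} if
\begin{equation}\label{nsp1}
\|h_T\|_1\le C\|h_{T^c}\|_1\quad\text{for all }h\in\Ker X .
\end{equation}
The matrix $X$ satisfies weak-NSP$_1(s,C,\pi)$ if the $C$-good sets form a proportion at least $\pi$ of the sets of size $s$. It satisfies weak-NSP$(s,C,\pi)$ if the same is true with \eqref{nsp1} replaced by
\begin{equation}\label{nsp2}
\|h_T\|_2\le C\|h_{T^c}\|_1/\sqrt s\quad\text{for all }h\in\Ker X .
\end{equation}
\end{defi}

The second form is the one in \cite{CH}. It implies the first by the Cauchy--Schwarz inequality, so our negative results apply to both. Basis Pursuit recovers every vector supported on $T$, as its unique minimizer, if and only if $T$ is $C$-good for some $C<1$; see \cite[Chapter 4]{FR}.

A subset of a $C$-good set is $C$-good. Hence the proportion of $C$-good sets of size $s$ is nonincreasing in $s$. It is zero for $s>n$, since the columns in a good set are independent.

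\subsection{On the relationship between the coherence and the weak NSP}
The theorem of \cite{CH} gives weak-NSP$(s,C,1-1944p^{-\alpha})$, with an explicit $C$, under hypotheses of the form
\[
s\le\frac{1}{16(1+\alpha)e^2}\,\frac{p}{\|X\|^2\log p},\qquad
\mu\le\min\Big\{\frac{c_0}{s^{5/2}},\frac1{4(1+\alpha)\log p}\Big\}.
\]

The closest earlier converse that we know is due to Chen, Zhang, Ji, Dong and Liu \cite{Chen}. They prove that Basis Pursuit with random signs has the same phase transition as for Gaussian matrices, when $n/p$ and $s/p$ have limits in $(0,1)$ and a fourth moment condition holds. For frames, that condition is $\max_j\sum_{k\ne j}\langle X_j,X_k\rangle^4=O(1/p)$, which forces $\mu=O(p^{-1/4})$. Theorem \ref{main} is nonasymptotic and allows any $\mu$ and any $R\ge3$. Theorem \ref{sharp} reaches the Gaussian threshold $n/(2\log R)$ of Donoho and Tanner \cite{DT} for unbounded $R$, with a coherence which is only logarithmically small.

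\subsection{On the relationship between the NSP and the number of rows}
Recovery on \emph{all} supports of size $s\ge2$ requires $n\ge cs\log(p/s)$; see \cite{LN} and \cite[Chapter 10]{FR}. Do Ba, Indyk, Price and Woodruff \cite{DIPW} obtained the same order for stable recovery of each fixed vector with a random matrix. After a random permutation of the columns, their result applies to weak-NSP$_1(s,C,3/4)$ with a fixed $C<1$. By passing to smaller supports, it also gives this order for the form \eqref{nsp2}. It does not give the leading constant, and it degenerates for weak-NSP$_1$ as $C\to1$.

Some degeneration is unavoidable. For fixed $s$, the polytopes of Barvinok, Lee and Novik \cite{BLN} give exact recovery on most supports with $n$ independent of $p$. Their vertices lie in tight clusters, so the coherence is close to $1$.

\subsection{The Welch bound}
For a frame $X$, put $H=X^tX-I$. This matrix has zero diagonal and entries bounded by $\mu$, and
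\begin{equation}\label{alg}
XH=(R-1)X,\qquad H^2=(R-1)I+(R-2)H .
\end{equation}
Each row of $H$ therefore has squared length $R-1$. This gives the Welch bound $\mu^2\ge(R-1)/(p-1)\ge1/(2n-1)$. In particular,
\begin{equation}\label{welch}
\mu n\ge1 .
\end{equation}

\subsection{Riesz products}\label{riesz}
Let $\nu$ be a Poisson variable of mean $s$. Independently, let $(j_l,\epsilon_l)_{l\ge1}$ be independent and uniform on $\{1,\dots,p\}\times\{\pm1\}$. For $1\le k\le p$ and $t\in\mathbb C$, put
\[
v=\frac{s(R-1)}p,\qquad y_{k,l}=\frac{\epsilon_lH_{kj_l}}{\sqrt v},\qquad
L_k(t)=\prod_{l\le\nu}(1+ty_{k,l})=\sum_{m\ge0}t^m\,\Pi_{m,k}.
\]
We write $\Pi_m=(\Pi_{m,k})_k\in\R^p$. We have $\E L_k(t)=1$ for all $t$, and $L_k(t)\ge0$ for real $t$ with $|t|\le\sqrt v/\mu$.

We shall average these products over $t$ so as to keep the linear term and suppress the next ones. This device is classical; see M\'ela \cite{Mela} and Pisier's estimate of the $K$-convexity constant \cite[Chapter 2]{Pisier}. Here it produces a dense vector which has the same image under $X$ as a sparse vector, but a smaller $\ell_1$ norm. The point is that multiplication by $X$ damps the terms of high degree by powers of $\mu$, up to a diagonal contribution $1/R$.

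\section{Main results: small coherence limits the weak NSP}

\subsection{A bound for every frame}
\begin{theo}\label{main}
Let $X$ be a frame of coherence $\mu$, let $C>0$, and let $J\ge1$ be an integer. If
\begin{equation}\label{hyp}
p\ge s\ge500(1+C)^2\,n\Big(J\mu^{1-1/J}+\frac{J^2}{\log R}\Big),
\end{equation}
then the proportion of $C$-good sets of size $s$ is at most $\exp\big(-s/(32(1+C)^2)\big)$. In particular, this conclusion holds in each of the following cases:
\begin{enumerate}
\item[(a)] $s\ge K(1+C)^2\,\theta n\log^2(e/\theta)$, where $\max\{\mu,1/\log R\}\le\theta\le1$;
\item[(b)] $\mu\le(\log R)^{-1-\gamma}$ and $s\ge K(1+C)^2\gamma^{-2}\,n/\log R$, where $0<\gamma\le1$.
\end{enumerate}
\end{theo}

\begin{proof}
We may assume that $s\le n$. Let $\lambda=J\mu^{1-1/J}+J^2/\log R$ and $\tau=J/\sqrt{6\lambda}$. Then
\begin{equation}\label{tau}
\tau^2\le\log R,\qquad \tau^2\mu\le\frac{J\mu^{1/J}}6,\qquad
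\tau^2\mu^2\le\frac\lambda6\le\frac s{2n}\le v .
\end{equation}

Bernstein's inequality states that $|q'(0)|\le(J/\tau)\max_{[-\tau,\tau]}|q|$ for every real polynomial $q$ of degree at most $J$. By the Hahn--Banach theorem, the functional $q\mapsto q'(0)$ on these polynomials is represented by a signed measure $\omega$ on $[-\tau,\tau]$ of total variation at most $J/\tau=\sqrt{6\lambda}$. Its moments $w_m=\int t^m\,d\omega(t)$ satisfy
\[
w_0=0,\qquad w_1=1,\qquad w_m=0\quad(2\le m\le J),\qquad |w_m|\le\sqrt{6\lambda}\,\tau^m .
\]

We apply Lemma \ref{represent} to this sequence. Here $\psi_k=\int L_k(t)\,d\omega(t)$. The last bound in \eqref{tau} shows that $L_k\ge0$ on $[-\tau,\tau]$, so $\E|\psi_k|\le\sqrt{6\lambda}$. The other two bounds, together with $m!\ge(m/e)^m$, give
\[
\Delta^2=\sum_{m>J}\frac{w_m^2}{m!}\Big(\frac1R+\mu^{m-1}\Big)
\le6\lambda\bigg(\frac{e^{\tau^2}}R+\frac1\mu\sum_{m>J}\Big(\frac{\mu^{1/J}}2\Big)^m\bigg)\le12\lambda .
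\]
Moreover $\kappa\le\sqrt{2sn}$. Both $\sqrt s$ and $s^2/p$ are at most $\sqrt{sn\lambda}$: the first by \eqref{welch}, and the second because $s\le n$ and $\lambda\ge R^{-2}$.

We obtain a random $s$-sparse sign vector $\sigma$ and random vectors $b,b'$ with $X(b+b')=X\sigma$ and
\[
\E\|b+b'\|_1\le(\sqrt{12}+\sqrt{24}+2)\sqrt{sn\lambda}\le11\sqrt{sn\lambda}\le\frac s{2(1+C)} .
\]
Lemma \ref{conc}, applied to $b+b'$ with $u=1/2$, gives the conclusion.

For (a), take $J=\lceil\log(e/\theta)\rceil$, so that $\mu^{1-1/J}\le e\theta$. For (b), take $J=\lceil1+1/\gamma\rceil$, so that $\mu^{1-1/J}\le1/\log R$.
\end{proof}

\subsection{The exact threshold for smaller coherence}
\begin{theo}\label{sharp}
Fix $C>0$ and $\varepsilon\in(0,1)$, and consider a sequence of dimensions with $R\to\infty$.
\begin{enumerate}
\item[(i)] For every sequence of frames with $\mu\log^{3/2}R\to0$, and every $s\ge(1+\varepsilon)C^2n/(2\log R)$, the proportion of $C$-good sets of size $s$ tends to $0$.
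\item[(ii)] If $\log p=o(n)$, there are eventually frames with $\mu\le K\sqrt{\log p/n}$ which satisfy weak-NSP$(s,C,1-o(1))$ for $s=\lfloor(1-\varepsilon)C^2n/(2\log R)\rfloor$.
\end{enumerate}
\end{theo}

The frames in (ii) satisfy the hypothesis of (i) whenever $\log^4p=o(n)$. Thus the constant $2$ is optimal for both forms of the weak NSP.

\begin{proof}[Proof of (i)]
By monotonicity, take $s=\lceil(1+\varepsilon)C^2n/(2\log R)\rceil$. By \eqref{welch}, $n/\log R\to\infty$. Hence $s\to\infty$, and $v$ is of order $1/\log R$.

We now use complex values of $t$. Fix $a\in(0,1)$ with $(1+\varepsilon)a(1+a)>2$. Put
\[
\tau^2=a(1+a)\log R,\qquad t=\tau+\ii\xi,\qquad \xi\sim N(0,a).
\]
Let $w_m=\E t^m/\tau$ for odd $m$, and $w_m=0$ for even $m$. These numbers are real and $w_1=1$. In Lemma \ref{represent} we have
\[
\psi_k=\frac1{2\tau}\,\E_\xi\big[L_k(t)-L_k(-t)\big].
\]
Since $\tau\mu/\sqrt v=O(\mu\log R)\to0$, Lemma \ref{complex} gives $\max_k\E|\psi_k|\le(1+o(1))/\tau$.

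Let $t'$ be an independent copy of $t$. Since $a<1$, we have $\E e^{|tt'|}\le(\E e^{|t|^2/2})^2<\infty$. Two Gaussian integrations then give
\[
\tau^2\sum_m\frac{w_m^2}{m!}\le\sum_{m\ge0}\frac{(\E t^m)^2}{m!}=\E e^{tt'}=\E e^{\tau t-at^2/2}
=\frac{e^{\tau^2/(1+a)}}{\sqrt{1-a^2}}=\frac{R^a}{\sqrt{1-a^2}}=o(R).
\]
Using $\sum_{m\ge3}x^m/m!\le x^3e^x$ for $x\ge0$, we also get
\[
\tau^2\sum_{m\ge3}\frac{w_m^2}{m!}\mu^{m-1}\le\mu^2\Big(\E|t|^3e^{\mu|t|^2/2}\Big)^2=O(\mu^2\tau^6)=o(1).
\]
Thus $\Delta=o(1/\tau)$. Finally, $\kappa=(1+o(1))\sqrt{sn}$, so
\[
\frac{C\kappa}\tau=(\rho+o(1))\,s,\qquad\text{where }\rho=\sqrt{\frac2{(1+\varepsilon)a(1+a)}}<1 .
\]

The vectors of Lemma \ref{represent} therefore satisfy
\[
C\,\E\|b\|_1\le(\rho+o(1))s,\qquad \sqrt s\,\E\|b\|_2=o(s),\qquad \E\|b'\|_1=o(s).
\]
Eventually Lemma \ref{conc} applies to $b+b'$ with $u=(1-\rho)/2$. Since $s\to\infty$, the result follows.
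\end{proof}

\begin{proof}[Proof of (ii)]
Let $Y$ be a standard Gaussian $n\times p$ matrix and $g$ a standard Gaussian vector in $\R^p$. Gordon's inequalities \cite{G85,G88} state that, for a closed subset $S$ of the unit sphere of $\R^p$,
\begin{gather}
\E\min_{h\in S}\|Yh\|_2\ge\frac n{\sqrt{n+1}}-\E\max_{h\in S}\langle g,h\rangle,\label{g1}\\
\E\min_{\|x\|_2=1}\|Y^tx\|_1\ge\sqrt{2/\pi}\,p-\sqrt{np},\qquad \E\|Y\|\le\sqrt p+\sqrt n .\label{g2}
\end{gather}

Fix $C'$ with $\sqrt{1-\varepsilon}\,C<C'<C$. For $|T|=s$, let $S$ consist of the unit vectors with $C'\|h_{T^c}\|_1\le\sqrt s\|h_T\|_2$. We estimate its width in the usual way \cite{Stojnic}. With $u=\sqrt{2\log(p/s)}$, every $h\in S$ satisfies
\[
\langle g,h\rangle\le\|g_T\|_2+\frac{u\sqrt s}{C'}+\big\|(|g|-u)_+\big\|_2 .
\]
We have $\E(|g_1|-u)_+^2\le e^{-u^2/2}=s/p$ and $\log(p/s)\sim\log R$. Therefore
\[
\E\max_{h\in S}\langle g,h\rangle\le\sqrt s\,(2+u/C')=\big(\sqrt{1-\varepsilon}\,C/C'+o(1)\big)\sqrt n .
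\]
By \eqref{g1} and Gaussian concentration, $\Ker Y$ meets $S$ with probability $o(1)$. By Markov's inequality, $Y$ satisfies weak-NSP$(s,C',1-o(1))$ with probability tending to $1$.

Put $U=(YY^t)^{-1/2}Y$. By \eqref{g2} and Gaussian concentration, with probability tending to $1$ every $f$ in the row space satisfies $\|f\|_1\ge0.79\sqrt p\,\|f\|_2$. For a fixed $x$ and $0<\zeta<1$, the Johnson--Lindenstrauss estimate \cite{DG} gives
\[
\big|R\|Ux\|_2^2-\|x\|_2^2\big|\le\zeta\|x\|_2^2
\]
with probability at least $1-2e^{-cn\zeta^2}$. Apply it to all vectors $\mathbf e_j$ and $\mathbf e_j\pm\mathbf e_k$, with $\zeta=K\sqrt{\log p/n}\to0$. The hypotheses of Lemma \ref{scaling} then hold with probability tending to $1$.

That lemma turns $U$ into a frame of coherence $O(\zeta)$, by row operations and by multiplying the columns by factors in $[1,e^{192\zeta}]$. The constant in \eqref{nsp2} becomes at most $e^{192\zeta}C'$, which is eventually less than $C$.
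\end{proof}

\subsection{Frames which benefit from their coherence}
The next theorem shows that the term involving $\mu$ in \eqref{hyp} is needed, and that it cannot be made smaller than a multiple of $\mu$.

\begin{theo}\label{example}
Let $p$ be a power of two, let $n\le p/3$ be even, and assume that
\[
4\sqrt{\log(2p)/n}\le\mu_0\le1,\qquad 1\le s\le c\mu_0n .
\]
Then there are a frame $X\in\R^{n\times p}$ of coherence at most $\mu_0$ and a number $C<1$ such that $X$ satisfies weak-NSP$_1(s,C,1-K/\sqrt n)$.
\end{theo}

The number $C$ depends on $X$. The theorem concerns exact recovery, and asserts neither a uniform margin nor the form \eqref{nsp2}.

\begin{proof}
Let $K_0\ge1$ be the constant of Lemma \ref{peaks}, and take $c=1/(8K_0+4)$. Let $N$ be the largest power of two with $K_0N+1\le\mu_0n/2$. Then $2s\le2c\mu_0n\le N\le p$. Lemma \ref{peaks} provides an abelian group $\Omega$ of order $p$ and a set $\Lambda_0$ of at most $K_0N$ characters, closed under conjugation.

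If $|\Lambda_0|$ is odd, its complement contains a real character, which we add to $\Lambda_0$. Now $n_0=|\Lambda_0|$ is even and at most $\mu_0n/2$. Split the other characters into pairs, each closed under conjugation. Form $\Lambda$ by adding $(n-n_0)/2$ of these pairs to $\Lambda_0$, chosen uniformly without replacement.

For $x\ne0$, the sum of all characters at $x$ vanishes. Hence
\[
\Big|\E\sum_{\chi\in\Lambda}\chi(x)\Big|=\Big(1-\frac{n-n_0}{p-n_0}\Big)\Big|\sum_{\chi\in\Lambda_0}\chi(x)\Big|\le\frac{\mu_0n}2 .
\]
Each pair contributes a number in $[-2,2]$. By Hoeffding's inequality for sampling without replacement \cite{H}, the sum deviates from its mean by more than $\mu_0n/2$ with probability at most $2e^{-\mu_0^2n/16}\le1/p$. We can therefore fix $\Lambda$ so that $|\sum_{\chi\in\Lambda}\chi(x)|\le\mu_0n$ for all $x\neq0$.

The real functions in the span of $\Lambda$ form a space of dimension $n$. Let the rows of $X$ be an orthogonal basis of this space, each of squared length $R$. Then
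\[
XX^t=R\,I,\qquad (X^tX)_{xy}=\frac1n\sum_{\chi\in\Lambda}\chi(x-y).
\]
Thus $X$ is a frame of coherence at most $\mu_0$.

Suppose that $T$ has the interpolation property of Lemma \ref{peaks}, and fix one function $f$ for each sign pattern on $T$. Given $h\in\Ker X$, use the signs of $h_T$. Since $f$ lies in the row space,
\[
\|h_T\|_1=-\langle f_{T^c},h_{T^c}\rangle\le\|f_{T^c}\|_\infty\|h_{T^c}\|_1 .
\]
There are finitely many sets and sign patterns, so all these sets $T$ are $C$-good for a common $C<1$.

By Chebyshev's inequality, the random set of Lemma \ref{peaks} has at least $N/2\ge s$ points, except with probability at most $4/N$. On this event it contains a uniformly distributed set of size $s$. The proportion of sets of size $s$ which are not $C$-good is thus at most $(K_0+4)/N\le K/\sqrt n$.
\end{proof}

Let $s^*(n,p,\mu_0)$ be the largest $s$ for which some $n\times p$ frame of coherence at most $\mu_0$ lets Basis Pursuit recover every vector on at least half of the supports of size $s$.

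\begin{coro}\label{summary}
Let $p$ be a power of two and $n$ be even, with $R\to\infty$ and $\log p=o(n)$. Assume that $K\sqrt{\log p/n}\le\mu_0\le1$, and put $\theta=\max\{\mu_0,1/\log R\}$. Then, eventually,
\[
c\,\theta n\le s^*(n,p,\mu_0)\le K\,\theta n\log^2(e/\theta).
\]
If moreover $\mu_0=o(\log^{-3/2}R)$, then $s^*(n,p,\mu_0)\sim n/(2\log R)$.
\end{coro}

\begin{proof}
The upper bounds follow from Theorems \ref{main}(a) and \ref{sharp}(i) with $C=1$. In the first, \eqref{welch} and \eqref{hyp} give $s\ge2000$, so the proportion of good sets is below $1/2$. The lower bounds follow from Theorem \ref{example} and from Theorem \ref{sharp}(ii), with $C<1$ close to $1$ and $\varepsilon$ small.
\end{proof}

Tightness cannot be replaced in Theorem \ref{main} by a bound on $\|X\|$ of the optimal order. To see this, take $n,p$ as in Corollary \ref{summary}. Let $X$ come from Theorem \ref{example} with $\mu_0=1$, and $X'$ from Theorem \ref{sharp}(ii). Stack $\eta X$ on top of $\sqrt{1-\eta^2}X'$, with $\eta>0$ very small. The result has $2n$ rows, unit columns, squared norm at most $p/n$, and coherence $O(\sqrt{\log p/n})$. Its kernel lies in $\Ker X$, so exact recovery holds on most supports of size $\lfloor cn\rfloor$.

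\section{Conclusion}
In a unit norm tight frame, small coherence restricts the sparsity at which the weak NSP can hold. Under the assumptions of Corollary \ref{summary}, the best sparsity for exact recovery is $n\max\{\mu_0,1/\log R\}$, up to absolute constants and a factor at most $(1+\log\log R)^2$. It is asymptotic to $n/(2\log R)$ when $\mu_0=o(\log^{-3/2}R)$. We do not know whether the remaining factor can be removed. We have made no attempt to obtain a practical value of $c$ in Theorem \ref{example}.

\appendix

\section{Technical lemm\ae}

\subsection{Representations of small $\ell_1$ norm}
We use the notation of Section \ref{riesz}.

\subsubsection{Averaging Riesz products}
\begin{lemm}\label{represent}
Let $X$ be a frame, let $1\le s\le p$, and let $(w_m)_{m\ge1}$ be real with $w_1=1$. Put
\[
\psi=\sum_{m\ge1}w_m\Pi_m,\qquad \kappa=\sqrt{\frac{sp}{R-1}},\qquad
\Delta^2=\sum_{m\ge2}\frac{w_m^2}{m!}\Big(\frac1R+\mu^{m-1}\Big).
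\]
There are a random $s$-sparse sign vector $\sigma$ and random vectors $b,b'$ such that $X(b+b')=X\sigma$ and
\[
\E\|b\|_1\le\kappa\max_k\E|\psi_k|,\qquad
\E\|b\|_2^2\le\frac s{R-1}\sum_{m\ge1}\frac{w_m^2}{m!},\qquad
\E\|b'\|_1\le\kappa\Delta+\sqrt s+\frac{s^2}p .
\]
\end{lemm}

\begin{proof}
The variable $\Pi_{m,k}$ is the elementary symmetric polynomial of degree $m$ in $y_{k,1},\dots,y_{k,\nu}$. It vanishes for $m>\nu$, so $\psi$ is well defined. Because of the signs $\epsilon_l$, monomials over different sets of indices $l$ are orthogonal. Since $\E\binom\nu m=s^m/m!$, we get
\begin{equation}\label{orth}
\E\,\Pi_{m,k}\Pi_{m',k'}=\frac{\mathbf 1_{m=m'}}{m!}\Big(\frac{(H^2)_{kk'}}{R-1}\Big)^m .
\end{equation}
By \eqref{alg}, the quotient in parentheses equals $1$ if $k=k'$. Otherwise its modulus is at most $|H_{kk'}|$. Consequently, for $m\ge1$,
\begin{equation}\label{damp}
\E\|X\Pi_m\|_2^2\le\frac1{m!}\Big(p+\sum_{k\ne k'}|H_{kk'}|^{m+1}\Big)\le\frac{pR}{m!}\Big(\frac1R+\mu^{m-1}\Big).
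\end{equation}

Set $b=(\kappa/p)\psi$, and note that $\kappa/p=\sqrt v/(R-1)$. The first bound on $b$ is immediate. The second follows from \eqref{orth} and Fatou's lemma.

Let $z=\sum_{l\le\nu}\epsilon_l\mathbf e_{j_l}$. Then $\Pi_1=Hz/\sqrt v$, so \eqref{alg} gives
\[
Xb=Xz+r,\qquad r=\frac\kappa p\sum_{m\ge2}w_mX\Pi_m .
\]
By orthogonality and \eqref{damp}, $\E\|r\|_2^2\le\kappa^2\Delta^2/n$. The vector $X^tr/R$ is mapped to $r$ by $X$, and
\[
\|X^tr/R\|_1\le\sqrt p\,\|X^tr\|_2/R=\sqrt n\,\|r\|_2 .
\]
Its expected $\ell_1$ norm is therefore at most $\kappa\Delta$.

It remains to replace $z$ by a sign vector. For $l=1,\dots,s$, put $j'_l=j_l$ if $j_l\notin\{j'_1,\dots,j'_{l-1}\}$. Otherwise choose $j'_l$ uniformly among the unused indices. Then $\sigma=\sum_{l\le s}\epsilon_l\mathbf e_{j'_l}$ is a random $s$-sparse sign vector, and
\[
\E\|\sigma-z\|_1\le\E|\nu-s|+2\sum_{l\le s}\frac{l-1}p\le\sqrt s+\frac{s^2}p .
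\]
Take $b'=\sigma-z-X^tr/R$.
\end{proof}

\subsubsection{From an expectation to most supports}
\begin{lemm}\label{conc}
Let $\sigma$ be a random $s$-sparse sign vector and $0<u<1$. Suppose that a random vector $b$ satisfies $Xb=X\sigma$ and $\E\big(C\|b\|_1+\|b\|_{(s)}\big)\le(1-u)s$. Then the proportion of $C$-good sets of size $s$ is at most $\exp\big(-u^2s/(8(1+C)^2)\big)$.
\end{lemm}

\begin{proof}
Let $\Psi(\sigma)=\min\{C\|x\|_1+\|x\|_{(s)}:Xx=X\sigma\}$, so that $\E\Psi(\sigma)\le(1-u)s$. If the support $T$ of $\sigma$ is $C$-good, then \eqref{nsp1}, applied to $\sigma-x$, gives $s-\|x_T\|_1\le C\|x_{T^c}\|_1$. Hence $\Psi(\sigma)\ge s$ in that case.

The function $\Psi$ is $(1+C)$-Lipschitz for the $\ell_1$ norm. Generate $\sigma$ by drawing its indices and their signs one at a time. Two outcomes of one draw, with indices $j$ and $j'$, can be coupled by exchanging $j$ and $j'$ in the later draws. The resulting vectors differ in at most two coordinates. Each increment of the Doob martingale of $\Psi(\sigma)$ thus lies, conditionally on the past, in an interval of length $4(1+C)$. The Azuma--Hoeffding inequality gives the result.
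\end{proof}

\subsubsection{Complex parameters}
\begin{lemm}\label{complex}
Fix $a\in(0,1)$, and let $\xi\sim N(0,a)$ be independent of the Riesz products. Along any sequence of frames and parameters with $\tau\ge1$ and $\tau\mu/\sqrt v\to0$, we have, for either sign,
\[
\max_k\E\big|\E_\xi L_k(\pm(\tau+\ii\xi))\big|\to1 .
\]
\end{lemm}

\begin{proof}
Changing all the signs $\epsilon_l$ shows that it suffices to treat the plus sign. Choose any sequence of indices $k$ and omit it from the notation. We have $s\,\E y_1^2=1$ and $\tau|y_l|\le\tau\mu/\sqrt v\to0$.

Let $\Q$ be the probability measure with density $L(\tau)$. Under $\Q$, the variable $\nu$ is still Poisson of mean $s$. Given $\nu$, the variables $y_l$, $l\le\nu$, are independent, with density $1+\tau y$ relative to their original law. Put
\[
u_l=\frac{y_l}{1+\tau y_l},\quad U=\sum_{l\le\nu}u_l,\quad S=\sum_{l\le\nu}u_l^2,\quad
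M(\xi)=\frac{L(\tau+\ii\xi)}{L(\tau)}=\prod_{l\le\nu}(1+\ii\xi u_l).
\]
The formulas for compound Poisson variables give
\[
\E_\Q S=s\,\E\frac{y_1^2}{1+\tau y_1}\to1,\qquad
\operatorname{Var}_\Q S=s\,\E\frac{y_1^4}{(1+\tau y_1)^3}\to0,\qquad
\E_\Q|M(\xi)|^2=e^{\xi^2\E_\Q S}.
\]

For fixed $\xi$, expansion of the logarithm gives
\[
M(\xi)=\exp\big(\ii\xi U+\xi^2S/2+O(|\xi|^3S\max_l|u_l|)\big).
\]
Thus $M(\xi)-e^{\ii\xi U+\xi^2/2}$ tends to $0$ in $\Q$-probability. It is bounded in $L_2(\Q)$, so it also tends to $0$ in $L_1(\Q)$. Fix $a'\in(1,1/a)$. Eventually its $L_1(\Q)$ norm is at most $2e^{a'\xi^2/2}$ for all $\xi$, and this function is integrable under $N(0,a)$.

By dominated convergence, the real random variable $\varphi=\E_\xi M(\xi)$ is at distance $o(1)$ in $L_1(\Q)$ from
\[
\E_\xi e^{\ii\xi U+\xi^2/2}=\frac1{\sqrt{1-a}}\exp\Big(-\frac{aU^2}{2(1-a)}\Big)\ge0 .
\]
The negative part of $\varphi$ therefore has expectation $o(1)$. Since $\E_\Q\varphi=1$ by Fubini's theorem, we conclude that $\E|\E_\xi L(\tau+\ii\xi)|=\E_\Q|\varphi|=1+o(1)$.
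\end{proof}

\subsection{Scaling a matrix to a frame}
The scaling below is that of Tyler \cite{Tyler} and Forster \cite{Forster}. We need a uniform bound on the scaling factors.

\begin{lemm}\label{scaling}
Let $U\in\R^{n\times p}$ have orthonormal rows, with $R=p/n\ge3$, and let $0<\zeta\le1/4000$. Assume that $|R\langle U_j,U_k\rangle-\mathbf 1_{j=k}|\le\zeta$ for all $j,k$, and that $\|f\|_1\ge0.79\sqrt p\,\|f\|_2$ on the row space of $U$. Then there are $x\in[0,384\zeta]^p$ and an invertible matrix $A$ such that $AU\diag(e^{x_j/2})$ is a frame of coherence at most $K\zeta$.
\end{lemm}

\begin{proof}
Put $\Sigma(x)=\sum_ke^{x_k}U_kU_k^t$, and let $P(x)$ be the orthogonal projection onto the row space of $U\diag(e^{x_j/2})$. Define
\[
\Phi(x)_j=x_j-\log P(x)_{jj}=-\log\big(U_j^t\Sigma(x)^{-1}U_j\big).
\]
This map acts on $\R^p$ modulo constant vectors, which we equip with the norm $\osc x=\max x_j-\min x_j$. Its Jacobian is the stochastic matrix $(P_{jk}^2/P_{jj})$. Each row of this matrix has the form $(f_k^2)_k$, where $f$ is a unit vector in the range of $P(x)$.

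Suppose that $\osc x\le1/10$. Then each such $f$ satisfies $\|f\|_1\ge0.79e^{-1/20}\sqrt p\ge\frac34\sqrt p$. The vector $|f|$ thus makes an angle at most $\arccos\frac34$ with $(1,\dots,1)$. For two such vectors we get $\langle|f|,|f'|\rangle\ge2(\frac34)^2-1=\frac18$. By the Cauchy--Schwarz inequality,
\[
\frac12\sum_k|f_k^2-f_k'^2|\le\sqrt{1-\langle|f|,|f'|\rangle^2}\le1-\frac1{128}.
\]
Hence $\Phi$ is a contraction with ratio $1-1/128$ on the ball $\osc x\le1/10$.

Since $\osc\Phi(0)\le3\zeta$, the ball of radius $384\zeta\le1/10$ is mapped into itself. It contains a fixed point, which we represent by $x$ with $\min x_j=0$. The diagonal of $P(x)$ is then constant, and so equals $1/R$. Therefore $X=\sqrt R\,\Sigma(x)^{-1/2}U\diag(e^{x_j/2})$ is a frame. Finally, $\|\Sigma(x)^{-1}-I\|\le384\zeta$, so for $j\ne k$,
\[
|\langle X_j,X_k\rangle|\le e^{384\zeta}\big(\zeta+384\zeta(1+\zeta)\big)\le K\zeta .\qedhere
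\]
\end{proof}

\subsection{Interpolating signs with few characters}

\subsubsection{Setting}
Let $N\le p$ be powers of two, and fix $D=22$ and $B=2^{11}$. Let $\Gamma=(\Z/2\Z)^{\log_2N}$ and $\T=\R/\Z$. Write $p/N=q_1\cdots q_D$, where each $q_i\in\{q,2q\}$ for some power of two $q$. Set
\[
Z=\prod_{i=1}^D\big(q_i^{-1}\Z/\Z\big),\qquad \Omega=\Gamma\times Z\subset\Gamma\times\T^D .
\]
Let $T$ contain each point of $\Omega$ independently with probability $N/p=1/|Z|$.

Let $j_*=\lfloor\log_BN\rfloor$, and choose subgroups $\Gamma_0\subset\dots\subset\Gamma_{j_*}$ of $\Gamma$ with $|\Gamma_j|=B^j$. A \emph{$j$-block} is a coset of $\Gamma_j\times\T^D$, and a \emph{fibre} is a $0$-block. A point of $T$ is \emph{$j$-isolated} if no other point of $T$ in its fibre lies at $\ell_\infty$ distance less than $2^{-j}$ from it. The $C^2$ norm of a function on $\Gamma\times\T^D$ is the supremum, over all fibres, of its derivatives of order at most $2$.

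We shall surround each point of $T$ by a bump, narrow enough to avoid the other points. Narrow bumps cost more characters. They are rarely needed, however, so many fibres can share that cost.

\subsubsection{Choosing the widths}
\begin{lemm}\label{levels}
There is an absolute integer $k_0$ such that, with probability at least $1-K/N$, one can assign a level $j(t)\in\{0,\dots,j_*\}$ to each $t\in T$ with the following properties: $t$ is $j(t)$-isolated, and each $j$-block contains at most $k_0$ points of level $j$.
\end{lemm}

\begin{proof}
Treat $j=0,\dots,j_*$ in order. In each $j$-block $Q$, give level $j$ to the first $k_0$ unassigned $j$-isolated points, in a fixed order of $\Omega$, or to all of them if there are fewer. Let $W'(Q)$ and $W(Q)$ count the unassigned points of $Q$ before and after this step. Let $I(Q)$ count the points of $T\cap Q$ which are not $j$-isolated. These variables depend only on $T\cap Q$. Since $W\le\max\{W'-k_0,I\}$,
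\begin{equation}\label{queue}
2^W\le2^{-k_0}(2^{W'}-1)+2^I .
\end{equation}

A point of $Z$ has at most $(4r)^D|Z|$ other points at distance less than $r$. Indeed, there are none if $2rq\le1$, and otherwise coordinate $i$ has at most $2rq_i+1\le4rq_i$ possible values.

Let $I_0$ count the points of $T$ in one fibre which are not $j$-isolated. Then $2^{I_0}-1$ is at most the number of pairs of $T$ in that fibre at distance less than $2^{-j}$, multiplied by $2$ raised to the number of points of $T$ in the fibre. Hence
\[
\E(2^{I_0}-1)\le\frac{4^D2^{-jD}|Z|^2}2\cdot\frac4{|Z|^2}\Big(1+\frac1{|Z|}\Big)^{|Z|}\le K_1B^{-2j},\qquad K_1=2e\,4^D .
\]
The $B^j$ fibres of $Q$ are independent, so $\E2^{I(Q)}\le\exp(K_1B^{-j})$.

Choose $k_0$ with $2^{k_0}\ge\exp(2K_1B^2)$. We prove by induction that
\[
\E2^{W(Q)}\le\exp(2K_1B^{-j})\quad\text{for every $j$-block }Q .
\]
We have $\E2^{W'(Q)}\le\exp(2K_1B^{2-j})$. For $j=0$, this holds because the left side is at most $e$. For $j\ge1$, it follows from the induction hypothesis and the independence of the $B$ sub-blocks. Convexity of the exponential then gives $2^{-k_0}(\E2^{W'}-1)\le B^{-j}$. By \eqref{queue},
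\[
\E2^W\le B^{-j}+\exp(K_1B^{-j})\le\exp(2K_1B^{-j}),
\]
as claimed.

There are fewer than $B$ blocks at level $j_*$. Each retains an unassigned point with probability at most $\E2^W-1\le e^{2K_1}B^{-j_*}\le e^{2K_1}B/N$.
\end{proof}

\subsubsection{Approximating the bumps}
Fix a smooth function $\beta:\R^D\to[0,1]$, supported in $(-\frac12,\frac12)^D$, with $\beta(0)=1$. For $x\in\Gamma$ and $u\in[-\frac12,\frac12)^D$, put $\beta_j(x,u)=\mathbf 1_{x=0}\,\beta(2^ju)$.

\begin{lemm}\label{bumps}
For $0<\eta<1$ and $0\le j\le j_*$, there is a real function $\tilde\beta_j$ which vanishes outside $\Gamma_j\times\T^D$, satisfies $\|\tilde\beta_j-\beta_j\|_{C^2}\le\eta2^{-j}$, and is a combination of at most $K\eta^{-2}2^{-j}N$ characters of $\Gamma\times\T^D$.
\end{lemm}

\begin{proof}
We use Maurey's sampling method \cite{Maurey}. On the group $\Gamma_j\times\T^D$, expand $\beta_j=\sum c_\chi\chi$. If $\chi$ has frequency $\xi\in\Z^D$ on the torus, then $c_\chi=B^{-j}2^{-jD}\hat\beta(2^{-j}\xi)$. Since $\hat\beta$ decays rapidly,
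\[
A:=\sum_\chi|c_\chi|(1+\|\xi\|_2)^3\le K8^j .
\]
Draw $\chi$ with probability $|c_\chi|(1+\|\xi\|_2)^3/A$, and set
\[
F=A(1+\|\xi\|_2)^{-3}\operatorname{Re}\big(c_\chi\chi/|c_\chi|\big).
\]
Every derivative of $F$ of order at most $3$ is bounded by $K8^j$, and its expectation is the corresponding derivative of $\beta_j$.

Let $\bar F$ be the average of $M$ independent copies of $F$. By Hoeffding's inequality, at every point and for $|\alpha|\le3$,
\[
\E|\partial^\alpha(\bar F-\beta_j)|^{2D}\le\big(K8^j/\sqrt M\big)^{2D}.
\]
Integrate over $\T^D$, and sum over $\alpha$ and over the $B^j$ fibres. The Sobolev embedding $W^{3,2D}(\T^D)\subset C^2(\T^D)$ then gives a realization with
\[
\|\bar F-\beta_j\|_{C^2}\le KB^{j/(2D)}8^j/\sqrt M\le K16^j/\sqrt M .
\]
Thus some $M\le K\eta^{-2}2^{10j}$ suffices.

Let $\tilde\beta_j$ be the extension of $\bar F$ by zero. A character of $\Gamma_j\times\T^D$, extended by zero, is a combination of $N/B^j$ characters of $\Gamma\times\T^D$. We therefore use at most $2MN/B^j\le K\eta^{-2}2^{-j}N$ characters.
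\end{proof}

\subsubsection{Making the interpolation exact}
The remaining error is removed by prescribing both the value and the gradient at each point of $T$, as in the certificates of Cand\`es and Fernandez-Granda \cite{CFG}.

\begin{lemm}\label{peaks}
There are an absolute constant $K_0$ and a set $\Lambda_0$ of at most $K_0N$ characters of $\Omega$, closed under conjugation and independent of $T$, with the following property. With probability at least $1-K_0/N$, for every $\sigma\in\{\pm1\}^T$ there is a real function $f$ in the span of $\Lambda_0$ such that $f=\sigma$ on $T$ and $|f|<1$ on $\Omega\setminus T$.
\end{lemm}

\begin{proof}
Let $\eta$ be a small absolute constant, to be chosen. Take the characters appearing in the functions $\tilde\beta_j$, together with their conjugates, and multiply them by $1$ and by each $e^{\pm2\pi\ii u_i}$. Summing over $j$, we obtain at most $K\eta^{-2}N$ characters. Let $V$ be their span, which is translation invariant, and let $\Lambda_0$ consist of their restrictions to $\Omega$.

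For $a=(a_0,\dots,a_D)\in\R^{D+1}$, put
\[
\phi(u)=1-\frac1D\sum_{i=1}^D\sin^2(\pi u_i),\qquad
\ell_a(u)=a_0+\sum_{i=1}^Da_i\frac{\sin(2\pi u_i)}{2\pi}.
\]
The value and gradient of $\ell_a$ at $0$ form the vector $a$. If $|u|$ is the Euclidean distance from $u$ to $0$ on the torus, then $0\le\phi(u)\le1-4|u|^2/D$.

Assume that levels as in Lemma \ref{levels} exist. For each $t=(x_t,u_t)\in T$, introduce an unknown $a(t)\in\R^{D+1}$ and put $g_t(u)=\sigma_t\phi(u-u_t)-\ell_{a(t)}(u-u_t)$. Define
\[
f=\sum_{t\in T}\tilde\beta_{j(t)}(\cdot-t)\,g_t\in V,\qquad
E=\sum_{t\in T}(\tilde\beta_{j(t)}-\beta_{j(t)})(\cdot-t)\,g_t .
\]
On each fibre, at most $k_0$ terms of $E$ of a given level are nonzero. Hence
\[
\|E\|_{C^2}\le8k_0\eta\max_t\|g_t\|_{C^2},
\]
and this estimate holds for arbitrary functions $g_t$.

Consider the affine map which sends $(a(t))_{t\in T}$ to $(E(t),\nabla E(t))_{t\in T}$. In the supremum norm, its constant part and its linear part both have norm at most $K\eta$, with $K$ independent of $\eta$. For small $\eta$, it therefore has a fixed point of norm at most $2K\eta$. We use these coefficients.

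On the fibre of $t$, the function $E-\ell_{a(t)}(\cdot-u_t)$ now vanishes at $t$ together with its gradient, and its $C^2$ norm is $O(\eta)$. If $\eta$ is small enough, then $|E|\le1/2$ everywhere, and Taylor's formula gives
\[
|g_t+E-\sigma_t\phi(\cdot-u_t)|\le|u-u_t|^2/D
\]
on that fibre. Thus $g_t+E$ equals $\sigma_t$ at $t$, and has modulus less than $1$ elsewhere in the fibre.

By isolation, the bumps $\beta^{(t)}=\beta_{j(t)}(\cdot-t)$ have disjoint supports. Outside these supports $f=E$. On the support of $\beta^{(t)}$,
\[
f=\beta^{(t)}\,(g_t+E)+(1-\beta^{(t)})\,E .
\]
Since $0\le\beta^{(t)}\le1=\beta^{(t)}(t)$, the restriction of $f$ to $\Omega$ has the required properties.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLN} A. Barvinok, S. J. Lee and I. Novik, \emph{Explicit constructions of centrally symmetric $k$-neighborly polytopes and large strictly antipodal sets}, Discrete Comput. Geom. \textbf{49} (2013); arXiv:1203.6867.

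\bibitem{CFG} E. J. Cand\`es and C. Fernandez-Granda, \emph{Towards a mathematical theory of super-resolution}, Comm. Pure Appl. Math. \textbf{67} (2014).

\bibitem{CP} E. J. Cand\`es and Y. Plan, \emph{Near-ideal model selection by $\ell_1$ minimization}, Ann. Statist. \textbf{37} (2009).

\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao, \emph{Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information}, IEEE Trans. Inform. Theory \textbf{52} (2006).

\bibitem{Chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, \emph{A projection criterion for Gaussian phase transitions in Basis Pursuit}, arXiv:2612.44452.

\bibitem{CH} S. Chr\'etien and Z. W. O. Ho, \emph{Small coherence implies the weak Null Space Property}, arXiv preprint, June 2016.

\bibitem{DG} S. Dasgupta and A. Gupta, \emph{An elementary proof of a theorem of Johnson and Lindenstrauss}, Random Structures Algorithms \textbf{22} (2003).

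\bibitem{DIPW} K. Do Ba, P. Indyk, E. Price and D. P. Woodruff, \emph{Lower bounds for sparse recovery}, Proc. SODA 2010; arXiv:1106.0365.

\bibitem{D} D. L. Donoho, \emph{Compressed sensing}, IEEE Trans. Inform. Theory \textbf{52} (2006).

\bibitem{DT} D. L. Donoho and J. Tanner, \emph{Counting faces of randomly projected polytopes when the projection radically lowers dimension}, J. Amer. Math. Soc. \textbf{22} (2009).

\bibitem{Forster} J. Forster, \emph{A linear lower bound on the unbounded error probabilistic communication complexity}, J. Comput. System Sci. \textbf{65} (2002).

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{G85} Y. Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel J. Math. \textbf{50} (1985).

\bibitem{G88} Y. Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, Lecture Notes in Math. \textbf{1317}, Springer, 1988.

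\bibitem{H} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963).

\bibitem{LN} N. Linial and I. Novik, \emph{How neighborly can a centrally symmetric polytope be?}, Discrete Comput. Geom. \textbf{36} (2006).

\bibitem{Mela} J.-F. M\'ela, \emph{Mesures $\varepsilon$-idempotentes de norme born\'ee}, Studia Math. \textbf{72} (1982).

\bibitem{Maurey} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique.

\bibitem{Pisier} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.

\bibitem{Stojnic} M. Stojnic, \emph{Various thresholds for $\ell_1$-optimization in compressed sensing}, arXiv:0907.3666.

\bibitem{Tropp} J. A. Tropp, \emph{On the conditioning of random subdictionaries}, Appl. Comput. Harmon. Anal. \textbf{25} (2008).

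\bibitem{Tyler} D. E. Tyler, \emph{A distribution-free $M$-estimator of multivariate scatter}, Ann. Statist. \textbf{15} (1987).

\end{thebibliography}

\end{document}
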